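\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\xc}{x_{\mathrm c}}
\newcommand{\yc}{y_{\mathrm c}}
\newcommand{\poly}{\mathrm{poly}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{fact}{Fact}

\title{The Exponential Cost of Instance Optimality\\ in Quadratic Minimax Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider quadratic minimax problems $\min_x\max_y f(x,y)$ with strong convexity and concavity moduli $m_x,m_y$ and smoothness constants $(L_x,L_{xy},L_y)$. Wang and Li~\cite{WL} solved them with $K\ln(1/\epsilon)$ gradient evaluations, up to a sub-polynomial factor, where
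$K=\sqrt{\frac{L_x}{m_x}+\frac{L_{xy}^2}{m_xm_y}+\frac{L_y}{m_y}}$.
This rate is optimal in the worst case. We ask how far it can be improved on easy instances, as conjugate gradient does for minimization. Suppose that some $k$-step gradient method, with separately tuned coefficients for the two players, solves the instance. We prove that the deterministic complexity under this promise is $\Theta(\min\{2^k,K\ln(1/\epsilon)\})$. The randomized complexity is $\min\{2^{k/2},K\ln(1/\epsilon)\}$, up to a factor $O(k\sqrt{\ln k})$. These bounds hold however small $L_{xy}>0$ is, whereas $k+1$ evaluations suffice when $L_{xy}=0$. We also construct instances that plain Gradient Descent-Ascent, suitably tuned, solves from every starting point in $O(\ln K+\ln\ln(1/\epsilon))$ steps, while every algorithm that is not told the step sizes needs $\Omega(K\ln(1/\epsilon))$ evaluations.
\end{abstract}

\section{Introduction}

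Our subject is the quadratic minimax problem
\begin{equation}\label{eq:problem}
\min_x\max_y\; f(x,y)=\tfrac12x^TAx+x^TBy-\tfrac12y^TCy+u^Tx+v^Ty,
\end{equation}
where $m_xI\preceq A\preceq L_xI$, $m_yI\preceq C\preceq L_yI$ and $\|B\|\le L_{xy}$. It is the local model of a smooth zero-sum game and a basic problem of numerical linear algebra~\cite{BGL}. Write
\[
\kappa_x=\frac{L_x}{m_x},\qquad \kappa_y=\frac{L_y}{m_y},\qquad
\kappa_{xy}=\frac{L_{xy}}{\sqrt{m_xm_y}},\qquad K=\sqrt{\kappa_x+\kappa_{xy}^2+\kappa_y}.
\]

Wang and Li~\cite{WL} showed that a weakly coupled game is about as easy as two separate minimization problems. Their algorithm for (\ref{eq:problem}) treats the two players differently, calls conjugate gradient on the decoupled part, and comes within a sub-polynomial factor of the lower bound $\Omega(K\ln(1/\epsilon))$ of~\cite{ZHZ}. The two worst-case questions they left open have been settled. The extra factor can be removed~\cite{KGR,THO,JST}, and the rate does not extend to general functions~\cite{Pod}.

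In the decoupled case, however, much more than a worst-case guarantee is available. When $B=0$, one can run the minimal residual form of conjugate gradient on both blocks at once. After $k+1$ evaluations its gradient norm is at most that of \emph{every} $k$-step gradient method, including one tuned with full knowledge of $f$. Such a method is instance optimal: it exploits whatever makes the instance easy, and tuning cannot improve on it. It is natural to hope that this property also survives weak coupling, perhaps with a polynomial overhead in $k$.

We show that the overhead is exponential, and we determine its base. Our results are the following.
\begin{enumerate}
\item A deterministic algorithm needs $\Theta(2^k)$ evaluations to compete with the best $k$-step method. With fewer than $2^{k-3}$ evaluations, it does no better than the worst-case rate (Theorems~\ref{thm:upper} and~\ref{thm:det}).
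\item Randomization gives a quadratic saving and no more. There is an algorithm using $O(k\sqrt{\ln k}\,2^{k/2})$ evaluations, and with $2^{k/2-6}$ evaluations the worst-case rate cannot be beaten (Theorems~\ref{thm:upper} and~\ref{thm:rand}).
\item An exponential gap remains when the competitor is plain Gradient Descent-Ascent (GDA) with nonnegative step sizes, and must succeed from every starting point. Given a list of candidate step-size sequences, trying all of them is in general optimal up to a logarithmic factor (Theorem~\ref{thm:gda}).
\end{enumerate}
Table~\ref{tab:summary} compares these bounds with the classical one.

\begin{table}[t]
\centering
\begin{tabular}{llll}
\toprule
Coupling & Algorithms & Upper bound & Lower bound\\
\midrule
$L_{xy}=0$ & deterministic & $k+1$ (classical) & \\
$L_{xy}>0$ & deterministic & $2^{k+1}$ \cite{GRS} & $2^{k-3}$ (Theorem~\ref{thm:det})\\
$L_{xy}>0$ & randomized & $O(k\sqrt{\ln k}\,2^{k/2})$ (Theorem~\ref{thm:upper}) & $2^{k/2-6}$ (Theorem~\ref{thm:rand})\\
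\bottomrule
\end{tabular}
\caption{Gradient evaluations needed to match the best $k$-step method up to a constant factor in accuracy. The lower bounds hold for all fixed parameters satisfying Assumption~\ref{ass}.}
\label{tab:summary}
\end{table}

\section{Preliminaries}

Let $\cQ$ be the class of functions (\ref{eq:problem}) with given parameters, in all dimensions. We write $z=[x;y]$, and $z^*$ for the saddle point. The Hessian of $f$ is $H$, and $P_0,P_1$ are the coordinate projections onto $x$ and $y$. Norms are Euclidean or spectral unless marked otherwise. Put
\[
L=\max\{L_x,L_{xy},L_y\},\qquad m=\min\{m_x,m_y\},\qquad \bar\kappa=L/\min\{m,L_{xy}\}.
\]

An \emph{algorithm with $T$ queries} knows the parameters and the dimensions. It evaluates $\nabla f$ at no more than $T$ adaptively chosen points and outputs a point $\hat z$. Its queries and its computation are unrestricted, and arithmetic is exact. We compare algorithms with the following methods.

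\begin{definition}\label{def:schedule}
A \emph{$k$-step schedule} is a list of real numbers $\alpha_{tj},\beta_{tj}$, $0\le j<t\le k$. On a function $f$ it generates $z_0=0$ and
\[
z_t=\sum_{j<t}(\alpha_{tj}P_0+\beta_{tj}P_1)\nabla f(z_j),\qquad t=1,\dots,k.
\]
It \emph{solves $f$ to accuracy $\epsilon$} if $\|z_k-z^*\|\le\epsilon\|z^*\|$.
\end{definition}

These are the asymmetric Krylov methods of~\cite{SA2}. They include GDA, ExtraGradient, momentum methods and the Alternating Best Response method of~\cite{WL}, with any choice of their parameters.

Our lower bounds need only the following mild condition.
\begin{assumption}\label{ass}
$\kappa_x\ge2$, $\kappa_y\ge2$, $L_{xy}>0$ and $K\ge8$.
\end{assumption}
They are stated in terms of the worst-case rate
\[
\theta_T:=\tfrac16e^{-8T/K}.
\]
All hard instances have $z^*\neq0$.

In the constructions we assume $\kappa_x\ge\kappa_y$, exchanging the players if necessary. We also rescale $x$ and $y$ so that $m_x=m_y=2/3$, which gives $L_x,L_y\ge4/3$. Neither operation changes $K$ or the set of schedules. The theorems, and the number $\bar\kappa$, always refer to the original variables. Rescaling changes a ratio of two norms by a factor of at most $\sqrt{\bar\kappa}$.

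\section{Related Work}

The lower bound $\Omega(K\ln(1/\epsilon))$ is due to Zhang et al.~\cite{ZHZ} and Ibrahim et al.~\cite{IAGM}. Lower bounds against randomized algorithms were proved for linear systems in~\cite{BHSW,DEM}, and for minimax problems by Podlipnova et al.~\cite{Pod}. These results concern the worst case only; on the usual chain instances, every schedule is slow as well. We obtain the same bound on instances for which some schedule is exponentially faster. Derezi\'nski et al.~\cite{DEM} showed that randomization does not improve the worst-case order of complexity of linear systems. Under our promise, it does.

For a single symmetric matrix, Krylov methods are nearly optimal on every orthogonally invariant class~\cite{TW,Nem}. If $A$ and $C$ are multiples of the identity, the space reachable by schedules grows linearly with $k$, and TriMR~\cite{MO} minimizes the residual over it. In general this space doubles at each step. The same growth occurs in multipreconditioned CG and GMRES~\cite{BG,GRS}, which are the closest earlier work. Greif et al.~\cite{GRS} control it with a heuristic selection rule. We know of no earlier proof that the growth is unavoidable.

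Shugart and Altschuler~\cite{SA1,SA2} showed that time-varying step sizes that treat the players differently make GDA converge, and can beat all symmetric methods by a constant factor in the worst case. We study what such step sizes can achieve on individual instances, and what it costs to find them.

Several tools are borrowed. These are the resisting oracle~\cite{NY}, conditioning a Gaussian matrix on adaptive queries~\cite{SER,BHSW}, and meet-in-the-middle search. The shape of our randomized instance recalls the glued trees of Childs et al.~\cite{Childs}. Lemma~\ref{lem:hide} is in the spirit of the lower bound for the trace in~\cite{SWYZ}. Amsel et al.~\cite{Amsel} obtain a different quadratic saving from products with a matrix and its transpose.

\section{Near Tight Dependence on $k$ for General Schedules}

\subsection{Meeting in the Middle}

Let $g_0=\nabla f(0)$, $M_0=HP_0$ and $M_1=HP_1$. For a binary word $\omega$, let $M_\omega$ be the corresponding product of these matrices. The last gradient of a $k$-step schedule is a combination of the vectors $M_\omega g_0$ with $|\omega|\le k$. Computing all of them takes about $2^{k+1}$ queries.

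A randomized algorithm can estimate the norm of such a combination from its inner products with a few random vectors $g$. Since
\[
g^TM_\omega M_{\omega'}g_0=(M_\omega^Tg)^T(M_{\omega'}g_0),
\]
it only needs words of about half the length on each side. Schedules have $O(k^2)$ parameters, so a small number of random vectors serves all of them at once.

\begin{theorem}\label{thm:upper}
Let $k\ge2$ and $\nu\ge0$ be given, and suppose that some $k$-step schedule achieves $\|\nabla f(z_k)\|\le\nu$.
\begin{enumerate}
\item[(a)] A deterministic algorithm finds $\hat z$ with $\|\nabla f(\hat z)\|\le\nu$ using $2^{k+1}-1$ queries.
\item[(b)] A randomized algorithm finds $\hat z$ with $\|\nabla f(\hat z)\|\le2\nu$, with probability at least $0.9$, using $O(k\sqrt{\ln k}\,2^{k/2})$ queries.
\end{enumerate}
\end{theorem}

Part (a) is the complete multipreconditioned GMRES method of~\cite{GRS}. The proof is in Appendix~\ref{app:upper}.

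\subsection{Adding a Shortcut to a Hard Instance}

Each of our instances starts from a \emph{core}. For a symmetric $d\times d$ matrix $W$ with $\|W\|\le3$, let
\[
f_W(\xc,\yc)=\tfrac12\|\xc\|^2+\tfrac a2\|W\xc\|^2+\sigma\xc^TW\yc-\tfrac12\|\yc\|^2-e_1^T\xc,
\qquad a=\frac{L_x-1}{16},\quad \sigma=\frac{L_{xy}}4 .
\]
With $\tau=\sqrt{a+\sigma^2}$, its saddle point is
\[
x^\circ=(I+\tau^2W^2)^{-1}e_1,\qquad y^\circ=\sigma Wx^\circ .
\]

We attach auxiliary variables so weakly that the saddle point hardly moves. Their purpose is to give schedules a short route to $x^\circ$. They are grouped into layers $w_t\in V_t$, $0\le t<\ell$, and each coordinate is assigned to one of the players. The first layer $V_0=\R$ belongs to $y$. We set $V_\ell=\R^d$ and $w_\ell=\xc$. Given linear maps $U_t:V_{t-1}\to V_t$ and $\delta\in(0,1)$, define
\begin{equation}\label{eq:shortcut}
f=f_W+\tfrac12\|x_{\rm aux}\|^2-\tfrac12\|y_{\rm aux}\|^2+\delta w_0+\sum_{t=1}^{\ell}\delta^{\ell+1-t}\,w_t^TU_tw_{t-1}.
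\end{equation}
Each link is much stronger than the one before it. A gradient evaluation can therefore move a vector forward by one layer, and the schedule can then keep the part that belongs to either player.

\begin{lemma}\label{lem:shortcut}
Let $b_1,\dots,b_{\ell-1}\in\{0,1\}$ and $o=U_\ell P_{b_{\ell-1}}U_{\ell-1}\cdots P_{b_1}U_1(1)\in\R^d$. On the function (\ref{eq:shortcut}), some $(\ell+2)$-step schedule ends within $O(\delta)$ of the point with $\xc=o$, $\yc=\sigma Wo$ and zero auxiliary part. The implied constant depends only on $\ell$, the parameters of $\cQ$, and an upper bound on the norms $\|U_t\|$.
\end{lemma}

The first layers form an \emph{entry tree} of depth $h$. For $1\le t\le h$, the space $V_t$ has a basis $\{e_\omega:\omega\in\{0,1\}^t\}$, and $U_te_\omega=e_{\omega0}+e_{\omega1}$. A coordinate belongs to $x$ if the last bit of its word is $0$, and to $y$ otherwise. In $h$ steps a schedule can descend to any one of the $N=2^h$ leaves.

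Against deterministic algorithms, we connect the leaves to the core by a matrix $G$. An adversary can answer each query while giving up at most one column of $G$. At the end, the columns it has kept are equal to $x^\circ$.

\begin{theorem}\label{thm:det}
Suppose Assumption~\ref{ass} holds, $1\le T<2^{k-3}$ and $0<\epsilon\le\theta_T$. For every deterministic algorithm with $T$ queries, there is an $f\in\cQ$ that some $k$-step schedule solves to accuracy $\epsilon$, and on which
\[
\|\hat z-z^*\|\ge\theta_T\|z^*\|.
\]
\end{theorem}

Lemma~\ref{lem:shortcut} and Theorem~\ref{thm:det} are proved in Appendix~\ref{app:det}.

\subsection{Hiding the Shortcut}

The last construction fails against an algorithm that visits a random leaf. To defeat randomized algorithms we add an \emph{exit tree}, so that a schedule selects a block row of $G$ as well as a column. We then store $x^\circ$ in one random diagonal block. The other diagonal blocks are nearly zero, and the off-diagonal blocks contain very large noise. A schedule that selects the right block sees almost no noise. On the other hand, $T$ products can isolate only $O(T)$ diagonal blocks, however large the blocks are.

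To make this precise, consider matrices with $N\times N$ blocks of size $d\times d'$, where $d'\le d$. For $\Lambda\ge1$, let $\cD$ be the operator that multiplies the diagonal blocks by $1/\Lambda$ and all other blocks by $\Lambda$. Let $Z$ have independent standard normal entries. For a $d\times d'$ matrix $Q$, let $Q^{(s)}$ have $Q$ in block $(s,s)$ and zeros elsewhere.

\begin{lemma}\label{lem:hide}
Let $\|Q\|\le2$. Suppose a deterministic procedure adaptively makes $T$ matrix-vector products with $G$ and $T$ with $G^T$. Every event $\cE$ determined by the answers satisfies
\[
\frac1N\sum_{s}\Pr_{G=\cD Z+Q^{(s)}}[\cE]\;\ge\;\Pr_{G=\cD Z}[\cE]-\frac{4T}N-\frac{4N^2d^2}{\Lambda}.
\]
\end{lemma}

The term $4T/N$ does not involve $d$. Thus two trees of depth $\log_2T+O(1)$ suffice, and the exponent matches that of Theorem~\ref{thm:upper}(b).

\begin{theorem}\label{thm:rand}
Suppose Assumption~\ref{ass} holds, $1\le T\le2^{k/2-6}$ and $0<\epsilon\le\theta_T$. There is a distribution on $\cQ$ with the following properties. Each of its instances is solved to accuracy $\epsilon$ by some $k$-step schedule. Every randomized algorithm with $T$ queries satisfies
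\[
\Pr\bigl[\|\hat z-z^*\|\ge\theta_T\|z^*\|\bigr]\ge\tfrac23 .
\]
\end{theorem}

Lemma~\ref{lem:hide} and Theorem~\ref{thm:rand} are proved in Appendix~\ref{app:rand}.

\subsection{Implications of Theorems~\ref{thm:upper}--\ref{thm:rand}}

Together, the three theorems determine how much an easy instance helps.

\begin{corollary}
Suppose Assumption~\ref{ass} holds, $k\ge12$ and $0<\epsilon\le m^2/(8L^2)$. Consider the task of finding $\hat z$ with $\|\hat z-z^*\|\le\epsilon\|z^*\|$, given that some $k$-step schedule solves $f\in\cQ$ to accuracy $\epsilon^2$. Its deterministic gradient complexity is
\[
\Theta\bigl(\min\{2^k,\;K\ln(1/\epsilon)\}\bigr).
\]
Its randomized gradient complexity, for success probability $2/3$, is
\[
\Omega\bigl(\min\{2^{k/2},\;K\ln(1/\epsilon)\}\bigr)
\quad\text{and}\quad
O\bigl(\min\{k\sqrt{\ln k}\,2^{k/2},\;K\ln(1/\epsilon)\}\bigr).
\]
\end{corollary}
\begin{proof}
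For the lower bounds, apply Theorems~\ref{thm:det} and~\ref{thm:rand} with accuracy $\epsilon^2$ and the largest admissible $T$ such that $\theta_T>\epsilon$. Here $\epsilon\le1/32$, so $\ln(1/(6\epsilon))=\Omega(\ln(1/\epsilon))$.

By Fact~\ref{fact:grad} in Appendix~\ref{app:facts}, Theorem~\ref{thm:upper} applies with $\nu=2L\epsilon^2\|g_0\|/m$. Its output has relative error at most $8L^2\epsilon^2/m^2\le\epsilon$. Finally, the methods of~\cite{KGR,THO,JST} reach relative error $\epsilon$ with $O(K\ln(L/(m\epsilon)))$ products with $A,B,B^T,C$, each of which costs one query.
\end{proof}

The lower bounds also apply to linear solvers. Take $I$ and $P_0+2P_1$ as the two preconditioning operators for the system $Hz=-g_0$. After $k$ iterations, the search space of complete multipreconditioned GMRES contains the last iterate of every $k$-step schedule. The accuracy $\epsilon$ in Theorems~\ref{thm:det} and~\ref{thm:rand} can be arbitrarily small. Hence matching the residual of that method within any prescribed factor takes $\Omega(2^k)$ products deterministically and $\Omega(2^{k/2})$ with randomization. This holds even for diagonal preconditioners and a matrix of bounded condition number.

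\section{Exponential Separation for Gradient Descent-Ascent}

The schedules above reuse the gradient at the origin, have very large coefficients, and work from one starting point. None of these features is needed for a separation. Consider plain GDA,
\[
x_{t+1}=x_t-\alpha_t\nabla_xf(x_t,y_t),\qquad y_{t+1}=y_t+\beta_t\nabla_yf(x_t,y_t),\qquad \alpha_t,\beta_t\ge0 .
\]
Our step sizes follow the alternating pattern of the best response method of~\cite{WL}, with one player moving at a time. The matrix $C$ will have seven distinct eigenvalues, so seven ascent steps compute an exact best response. Instead, $y$ can respond exactly on six eigenspaces and deliberately miss on the seventh. The next descent step then applies a matrix, chosen by that eigenspace, to the previous increment of $x$. These choices steer the increment through the two trees. This time the hidden block encodes the inverse Hessian of $\max_{\yc}f_W$, so the whole sequence amounts to a Newton step.

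\begin{theorem}\label{thm:gda}
Suppose Assumption~\ref{ass} holds, $T\ge2$ and $0<\epsilon\le\theta_T$. There are a distribution on $\cQ$ and a fixed list of at most $32T$ nonnegative step-size sequences, each of length $k\le18\log_2T+148$, such that:
\begin{enumerate}
\item[(a)] On each instance of the distribution, GDA with one of the listed sequences satisfies $\|z_k-z^*\|\le\epsilon\|z_0-z^*\|$ for every $z_0$.
\item[(b)] Every randomized algorithm with $T$ queries, even one that knows the list, has $\|\hat z-z^*\|\ge\theta_T\|z^*\|$ with probability at least $2/3$.
\end{enumerate}
The dimension is polynomial in $T$ and $K$. The same holds with all $\alpha_t\le2/m_x$ and $\beta_t\le2/m_y$, for sequences of length $k=O(\ln^2T\cdot\ln(T\bar\kappa/\epsilon))$.
\end{theorem}

For small $\epsilon$, take the largest $T$ with $\theta_T>\epsilon$. Tuned GDA then needs $O(\ln K+\ln\ln(1/\epsilon))$ steps, while every algorithm needs $\Omega(K\ln(1/\epsilon))$ queries. Running all the listed sequences costs $O(T\ln T)$ queries, so exhaustive search is optimal up to a logarithmic factor. The proof is in Appendix~\ref{app:gda}.

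\section{Conclusion}

Weak coupling preserves the worst-case complexity of two separate quadratic minimizations, but any nonzero coupling bound rules out an instance-optimal method. Competing with the best $k$-step schedule costs about $2^k$ queries deterministically and $2^{k/2}$ with randomization. Below these thresholds, the rate $K\ln(1/\epsilon)$ cannot be improved.

Two gaps remain. One is the factor $k\sqrt{\ln k}$ in the randomized bound. The other is the base of the exponential for plain GDA, which we place between $2^{1/18}$ and $\sqrt2$ for randomized algorithms. Our instances are built for the purpose and depend on the target accuracy. It would be useful to find natural conditions on $A,B,C$ under which a polynomial overhead suffices.

\appendix

\section{Some Useful Properties}\label{app:facts}

\begin{fact}[{\cite[Fact 3]{WL}}]\label{fact:grad}
For $f\in\cQ$, we have $m\|z-z^*\|\le\|\nabla f(z)\|\le2L\|z-z^*\|$.
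\end{fact}

\begin{fact}\label{fact:gauss}
Let $Z$ be a standard Gaussian vector. Suppose we observe $\langle X_1,Z\rangle,\dots,\langle X_n,Z\rangle$, where each $X_j$ is a function of the earlier observations. Let $\Pi$ be the projection onto the span of the $X_j$. Given the observations, $Z$ is Gaussian with mean $\Pi Z$ and covariance $I-\Pi$.
\end{fact}
\begin{proof}
Use induction on $n$. Given the past, the part of $X_n$ orthogonal to the earlier $X_j$ is a fixed vector. The component of $Z$ along it is independent of the remaining components.
\end{proof}

We next record some properties of the core. Since $\kappa_x\ge\kappa_y$ and $K\ge8$, the quantity $16\tau^2=\frac23\kappa_x+\frac49\kappa_{xy}^2-1$ lies between $K^2/4$ and $K^2$. Hence $\tau\ge K/8\ge1$, and
\begin{equation}\label{eq:rate}
\tfrac12e^{-(T+1)/\tau}\ge\tfrac1{2e}e^{-8T/K}\ge1.1\,\theta_T .
\end{equation}
Both parts of the saddle point are contained in one complex vector,
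\begin{equation}\label{eq:zeta}
\zeta:=(I-\ii\tau W)^{-1}e_1=x^\circ+\ii(\tau/\sigma)y^\circ .
\end{equation}
Let $\rho\in(0,1)$ solve $1/\rho-\rho=1/\tau$, and put
\[
\gamma=\rho/\tau=1-\rho^2=\frac{2}{1+\sqrt{1+4\tau^2}}.
\]
For an absolute constant $c>0$,
\begin{equation}\label{eq:rho}
\rho^2=e^{-2\operatorname{arsinh}(1/(2\tau))}\ge e^{-1/\tau}+c\tau^{-3}.
\end{equation}
A gradient of $f_W$ requires two products with $W$, namely $W\xc$ and $W(aW\xc+\sigma\yc)$.

We say that an output $\hat z$ \emph{misses the core} if
\[
\|\hat x_{\rm c}-x^\circ\|\ge1.1\,\theta_T\|x^\circ\|\qquad\text{and}\qquad\|\hat y_{\rm c}-y^\circ\|\ge1.1\,\theta_T\|y^\circ\|.
\]
This property is unaffected by rescaling the players. Let $z^\circ$ be $(x^\circ,y^\circ)$ padded with zeros. For $\|W\|\le3$, we have $(1+9\tau^2)^{-1}\le\|x^\circ\|\le1$.

\begin{fact}\label{fact:pert}
Let $\|W\|\le3$ and $0<\epsilon\le\theta_T$. Let
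\[
\bar f=f_W+\tfrac12\|x_{\rm aux}\|^2-\tfrac12y_{\rm aux}^TC'y_{\rm aux},\qquad I\preceq C'\preceq\tfrac54I.
\]
Suppose the Hessian and the linear term of a quadratic $f$ are within $\eta=(\epsilon/\bar\kappa)^{C_0}$ of those of $\bar f$, where $C_0$ is a large absolute constant. Then $f\in\cQ$, and the following hold in the original norm:
\begin{enumerate}
\item[(i)] If $\hat z$ misses the core, then $\|\hat z-z^*\|\ge\theta_T\|z^*\|$.
\item[(ii)] If $\|z-z^\circ\|\le\frac\epsilon2\|z^\circ\|$, then $\|z-z^*\|\le\epsilon\|z^*\|$.
\end{enumerate}
\end{fact}
\begin{proof}
In the rescaled variables, $\bar f$ satisfies the constraints on $A$ and $C$ with slack at least $1/12$. It satisfies the constraint on $B$ with slack at least $L_{xy}/4\ge1/(6\bar\kappa)$. Thus $f\in\cQ$. Since $\nabla\bar f(z^\circ)=0$, Fact~\ref{fact:grad} gives $\|z^*-z^\circ\|\le\frac32\eta(1+\|z^\circ\|)$. We have $\|z^\circ\|\ge(1+9\tau^2)^{-1}$ and $\tau=O(\bar\kappa)$. For large $C_0$ it follows that $\|z^*-z^\circ\|\le\frac{\epsilon}{20}\|z^\circ\|$ in the original norm. Both claims now follow from the triangle inequality.
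\end{proof}

\section{Proof of Theorem 1}\label{app:upper}

Let $\pi\in\R^{k(k+1)}$ list the coefficients of a schedule, and let $r(\pi)=\nabla f(z_k)$. Since $\nabla f(z)=g_0+Hz$,
\[
\nabla f(z_t)=g_0+\sum_{j<t}(\alpha_{tj}M_0+\beta_{tj}M_1)\nabla f(z_j).
\]
By induction,
\begin{equation}\label{eq:words}
r(\pi)=\sum_{|\omega|\le k}q_\omega(\pi)M_\omega g_0,
\end{equation}
where the $q_\omega$ are polynomials of degree at most $k$ that do not depend on $f$. Once $g_0$ is known, a product with $M_b$ or with $M_b^T=P_bH$ costs one query.

\paragraph{Part (a).} Compute all $M_\omega g_0$ with $|\omega|\le k$, using $2^{k+1}-1$ queries. This determines $\nabla f$ on the span of $\{P_bM_\omega g_0:|\omega|<k,\ b\in\{0,1\}\}$. That span contains $z_k$ for every schedule. Output a minimizer of $\|\nabla f\|$ over it.

\paragraph{Part (b).} Draw independent standard Gaussian vectors $g_1,\dots,g_n$. Call $\pi$ \emph{accepted} if $|g_j^Tr(\pi)|\le\nu$ for at least $n/2$ of the indices $j\ge1$.

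We use two standard results. A family of sets defined by one polynomial inequality of degree $D$ with $p$ real parameters has VC dimension $O(p\ln(2D))$~\cite{GJ}. For a family of VC dimension $V\ge1$, a sample of size $O(V)$ estimates the measures of all its sets within $0.1$, with probability at least $0.95$~\cite[Chapter 4]{AB}.

Apply these to the sets $\{g:4(g^Tr(\pi))^2<\|r(\pi)\|^2\}$, each of which has Gaussian measure at most $0.39$. For a suitable $n=O(k^2\ln k)$, with probability at least $0.95$ each of these sets contains fewer than $n/2$ sample points. In that case every accepted $\pi$ has $\|r(\pi)\|\le2\nu$. The promised schedule passes each test independently with probability at least $0.68$. It is therefore accepted with probability at least $0.95$, once $n$ exceeds an absolute constant. The algorithm selects any accepted schedule and runs it, using $k$ more queries.

It remains to bound the cost of testing. By (\ref{eq:words}), the accepted set is determined by the numbers $g_j^TM_\omega g_0$ with $|\omega|\le k$. If $2^k\le n$, we use part (a) instead, at cost at most $2\sqrt{n2^k}$. Otherwise put $k'=\lceil\frac12\log_2(n2^k)\rceil\le k$. Compute $M_\omega g_0$ for $|\omega|\le k'$, and $M_\omega^Tg_j$ for $|\omega|\le k-k'$ and all $j$. Inner products of these vectors give all the required numbers. The number of queries is
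\[
O(2^{k'}+n2^{k-k'})=O(\sqrt{n2^k})=O(k\sqrt{\ln k}\,2^{k/2}).\tag*{$\square$}
\]

\section{Proof of Theorem 2}\label{app:det}

\begin{proof}[Proof of Lemma~\ref{lem:shortcut}]
Let $\Sigma=P_0-P_1$ and $b_\ell=0$. Define
\begin{align*}
z_1&=\delta^{-1}P_1\nabla f(0),\\
z_{t+1}&=\delta^{-(\ell+1-t)}P_{b_t}\bigl(\nabla f(z_t)-\nabla f(0)-\Sigma z_t\bigr),\qquad 1\le t\le\ell,\\
z_{\ell+2}&=z_{\ell+1}+P_1\nabla f(z_{\ell+1}).
\end{align*}
Substituting for the earlier iterates shows that this is a schedule. The point $z_1$ is the vector $1\in V_0$.

Extend each $U_j$ by zero outside $V_{j-1}$. Suppose $t\le\ell$ and $z_t\in V_0\oplus\dots\oplus V_{t-1}$. Then $z_t$ has no core component, so
\[
(H-\Sigma)z_t=\sum_{j\le t}\delta^{\ell+1-j}U_jz_t+\sum_{j<t}\delta^{\ell+1-j}U_j^Tz_t .
\]
Hence $z_{t+1}\in V_0\oplus\dots\oplus V_t$ and $z_{t+1}=P_{b_t}U_tz_t+O(\delta\|z_t\|)$. By induction, $z_{\ell+1}=o+O(\delta)$. The last step adds $\sigma Wo$ in the coordinates $\yc$, up to an error $O(\delta)$.
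\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
Let $h=k-3$, $N=2^h>T$ and $\ell=h+1$. We use (\ref{eq:shortcut}) with the entry tree and $U_\ell=G\in\R^{d\times N}$. For the bits $s\in\{0,1\}^h$, Lemma~\ref{lem:shortcut} gives a $k$-step schedule with $o=Ge_s$. We shall construct $W$ and $G$ such that
\begin{equation}\label{eq:goal}
\|W\|\le2,\qquad\|G\|\le2^{T+1}N,\qquad Ge_s=x^\circ\text{ for some }s,\qquad \hat z\text{ misses the core}.
\end{equation}
The two norm bounds are known in advance. We can therefore fix $\delta$, before the algorithm runs, so small that Lemma~\ref{lem:shortcut} and Fact~\ref{fact:pert} turn (\ref{eq:goal}) into the theorem.

\paragraph{The core.} Let $W=\sum_{j<p}(v_jv_{j+1}^T+v_{j+1}v_j^T)$, where $v_1=e_1,v_2,\dots,v_p$ are orthonormal. The vector (\ref{eq:zeta}) is $\zeta=\sum_j\zeta_jv_j$, with coefficients that do not depend on the choice of the $v_j$.

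The sequence $\gamma(\ii\rho)^{j-1}$ satisfies every equation of $(I-\ii\tau W)\zeta=e_1$ except the last, where the residual has modulus $\tau\gamma\rho^p$. Since $\|(I-\ii\tau W)^{-1}\|\le1$, the coefficients $(\zeta_j)$ converge to this sequence in $\ell_2$ as $p\to\infty$. In the limit, the indices $j\ge2T+2$ carry a fraction $\rho^{2T+2}$ of the norm of the real part, and a fraction $\rho^{2T}$ of the norm of the imaginary part. Fix $p>2T+2$ so large that both fractions are at least $\frac12\rho^{2T+2}$. Let $d=p+2T+2$.

When query $t$ arrives, choose $v_{2t},v_{2t+1}$ orthogonal to the earlier $v_j$ and to the parts $\xc,\yc$ of queries $1,\dots,t$. After the output, choose the remaining $v_j$ orthogonal to the earlier ones and to the core parts of all queries and of the output. The core parts of query $t$ are then orthogonal to all $v_j$ with $j\ge2t$. The products $W\xc$, $W^2\xc$ and $W\yc$ needed to answer it involve only $v_1,\dots,v_{2t+1}$. The core parts of the output are orthogonal to all $v_j$ with $j\ge2T+2$. By (\ref{eq:rate})--(\ref{eq:rho}), the output misses the core.

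\paragraph{The matrix $G$.} Let $u_t\in\R^N$ be the $V_h$-part of query $t$. We define vectors $a_0,\dots,a_T\in\R^N$ by Gaussian elimination, with $a_t$ depending only on $u_1,\dots,u_t$. Subtract from $u_t$ a combination of the earlier reduced vectors so that it vanishes at their pivots. If the result is nonzero, make a coordinate of largest modulus its pivot.

Let $a_t$ equal $1$ outside the pivots created so far. Fill in its pivot entries, latest first, so that it is orthogonal to each reduced vector. Then $a_t\perp u_1,\dots,u_t$. Each new entry at most doubles the $\ell_1$ norm, so $\|a_t\|\le2^tN$.

Write $x^\circ=\sum_{t=0}^Tx^{(t)}$, where $x^{(0)}$ is the component along $v_1$, $x^{(t)}$ is the component in the span of $v_{2t},v_{2t+1}$ for $0<t<T$, and $x^{(T)}$ is the rest. Set
\[
G=\sum_{t=0}^Tx^{(t)}a_t^T .
\]
For $j\ge t$, the vector $a_j$ is orthogonal to $u_t$, and $x^{(j)}$ is orthogonal to the part $\xc$ of query $t$. So the products $Gu_t$ and $G^T\xc$ needed for query $t$ involve only the terms with $j<t$, which are already fixed. All answers are therefore consistent with the final function.

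We have $\|G\|\le\sum_t2^tN\le2^{T+1}N$. Since $T<N$, some leaf $s$ is never a pivot, and $Ge_s=\sum_tx^{(t)}=x^\circ$. This proves (\ref{eq:goal}).
\end{proof}

\section{Proof of Theorem 3}\label{app:rand}

\begin{proof}[Proof of Lemma~\ref{lem:hide}]
Let the products be $Gu_1,\dots,Gu_T$ and $G^Tv_1,\dots,G^Tv_T$. They reveal exactly the inner products $\langle X,G\rangle$ for $X$ in the linear space
\[
\cX=\Bigl\{\sum_tp_tu_t^T+\sum_tv_tq_t^T:\ p_t,q_t\text{ arbitrary}\Bigr\}.
\]
Every matrix in $\cX$ has rank at most $2T$. Let $X_{\rm off}$ be $X$ with its diagonal blocks set to zero. Call an index $s$ \emph{exposed} if some $X^s\in\cX$ has $\|X^s_{\rm off}\|_F\le1$ and $\|X^s_{ss}\|>N$.

\paragraph{At most $4T$ indices are exposed.} Let $S$ be the set of exposed indices, and let $X=\sum_{s\in S}\pm X^s$ with independent random signs. Then $\|X_{\rm off}\|\le N$. Fix $s\in S$ and all signs except that of $X^s$. By the triangle inequality, at least one of the two remaining choices gives $\|X_{ss}\|>N$. Hence, for some choice of all the signs, at least $|S|/2$ diagonal blocks have norm greater than $N$. The matrix $X-X_{\rm off}$ then has at least $|S|/2$ singular values greater than $N$. By Weyl's inequality, $X$ has rank at least $|S|/2$. Thus $|S|\le4T$.

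\paragraph{Other indices have little effect.} Put $Y_s=\cD^{-1}Q^{(s)}$, so that $\cD Z+Q^{(s)}=\cD(Z+Y_s)$. Let $\Pi$ be the projection onto $\cD\cX$, which depends on the answers. All expectations below are for $G=\cD Z$. The density formula for a Gaussian shift, followed by Fact~\ref{fact:gauss}, gives
\begin{equation}\label{eq:lr}
\Pr_{G=\cD Z+Q^{(s)}}[\cE]
=\E\Bigl[1_\cE\,e^{\langle Y_s,Z\rangle-\|Y_s\|_F^2/2}\Bigr]
=\E\Bigl[1_\cE\,e^{\langle\Pi Y_s,Z\rangle-\|\Pi Y_s\|_F^2/2}\Bigr].
\end{equation}
Suppose $s$ is not exposed. By homogeneity, every $X\in\cX$ satisfies
\[
\|X_{ss}\|\le N\|X_{\rm off}\|_F\le N\|\cD X\|_F/\Lambda.
\]
The nuclear norm of $Q$ is at most $2d$, so
\[
\langle\cD X,Y_s\rangle=\langle X_{ss},Q\rangle\le\eta\|\cD X\|_F,\qquad \eta:=2Nd/\Lambda .
\]
Hence $\|\Pi Y_s\|_F\le\eta$, and the last exponential in (\ref{eq:lr}) is at least $1-\eta\|Z\|_F-\eta^2/2$. For exposed $s$ we bound it below by zero. Its average over $s$ is therefore at least $1-4T/N-\eta\|Z\|_F-\eta^2/2$. Since $\E\|Z\|_F\le Nd$, the lemma follows.
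\end{proof}

From now on, $W$ is drawn from the Gaussian orthogonal ensemble (GOE), with off-diagonal variance $1/d$ and diagonal variance $2/d$. The next lemma is a version of the known worst-case bound~\cite{DEM,Pod}. We prove it because we need it for both blocks separately, and in polynomial dimension.

\begin{lemma}\label{lem:core}
There is an absolute constant $C_1$ such that the following holds for $d\ge(TK)^{C_1}$. The output of any randomized procedure that makes $2T$ products with $W$ misses the core with probability at least $0.99$.
\end{lemma}
\begin{proof}
Fix the random seed. Append $\hat x_{\rm c}$ and $\hat y_{\rm c}$ as two more queries. We may assume that the $n=2T+2$ queries $q_1,\dots,q_n$ are orthonormal, with $\hat x_{\rm c},\hat y_{\rm c}$ in their span. Put $q_{n+1}=0$.

For $0\le t\le n$, let $\Pi_t$ project onto the orthogonal complement of $q_1,\dots,q_t$, and let $\xi_t=\Pi_t\zeta$. By Fact~\ref{fact:gauss}, given the first $t$ answers, $W_t=\Pi_tW\Pi_t$ is a GOE matrix on the range of $\Pi_t$, with the same variances. Projecting the equation $(I-\ii\tau W)\zeta=e_1$ gives
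\[
(I-\ii\tau W_t)\xi_t=r_t:=\Pi_te_1+\ii\tau\Pi_tW(I-\Pi_t)\zeta .
\]
The vector $r_t$ lies in the complexification of
\[
S_t=\Pi_t\operatorname{span}\{e_1,Wq_1,\dots,Wq_t,q_{t+1}\}.
\]
This space has dimension at most $n+2$ and is determined by the first $t$ answers.

Let $R(\lambda)=(1-\ii\tau\lambda)^{-1}$. For the semicircle law $\mu$ on $[-2,2]$,
\[
\int R\,d\mu=\int|R|^2d\mu=\gamma,\qquad
\int R^2d\mu=\frac{d(\tau\gamma)}{d\tau}=\frac{\gamma}{\sqrt{1+4\tau^2}}\le\frac\gamma{\sqrt5}.
\]
Each $\varphi\in\{R,|R|^2,R^2\}$ is $2\tau$-Lipschitz and has total variation $O(1)$. Condition on the first $t$ answers, and take unit vectors $u,v\in S_t$. By the Gaussian Poincar\'e inequality, $u^T\varphi(W_t)v$ has variance $O(\tau^2/d)$. By rotation invariance, its mean is $u^Tv\int\varphi\,d\bar\mu$, where $\bar\mu$ is the expected spectral distribution of $W_t$. For a normalized GOE matrix of order $D$, the expected spectral distribution is within $O(D^{-1/4})$ of $\mu$ in Kolmogorov distance~\cite{Bai}. Thus $\bar\mu$ is within $O(d^{-1/4}+n/d)$ of $\mu$.

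Let $\eta=c'\tau^{-3}$ for a small absolute constant $c'$. Apply Chebyshev's inequality to each entry in an orthonormal basis of $S_t$, and take a union bound. For large $C_1$, the following holds with probability at least $0.99$: for all $t$ and all three $\varphi$, the compression of $\varphi(W_t)$ to $S_t$ is within $\eta\gamma$ of $(\int\varphi\,d\mu)I$ in spectral norm. Since $\xi_t=R(W_t)r_t$, on this event
\[
\|\xi_t\|^2\ge(1-\eta)\gamma\|r_t\|^2,\qquad
|q_{t+1}^T\xi_t|\le(1+\eta)\gamma\|r_t\|,\qquad
|\xi_t^T\xi_t|\le(5^{-1/2}+\eta)\gamma\|r_t\|^2 .
\]
The first two bounds, the identity $1-\gamma=\rho^2$ and (\ref{eq:rho}) give
\[
\|\xi_{t+1}\|^2=\|\xi_t\|^2-|q_{t+1}^T\xi_t|^2
\ge\Bigl(1-\gamma\frac{(1+\eta)^2}{1-\eta}\Bigr)\|\xi_t\|^2\ge e^{-1/\tau}\|\xi_t\|^2 .
\]
The first and third give $|\xi_n^T\xi_n|\le\frac12\|\xi_n\|^2$. The real and imaginary parts of $\xi_n$ have squared norms $\frac12(\|\xi_n\|^2\pm\operatorname{Re}\xi_n^T\xi_n)$. Both parts therefore have norm at least
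\[
\tfrac12\|\xi_n\|\ge\tfrac12e^{-(T+1)/\tau}\|\zeta\|.
\]
Since $\Pi_n\hat x_{\rm c}=\Pi_n\hat y_{\rm c}=0$, the claim follows from (\ref{eq:rate}) and (\ref{eq:zeta}).
\end{proof}

The next lemma combines the previous two. It is also used for Theorem~\ref{thm:gda}.

\begin{lemma}\label{lem:plant}
Let $N\ge16T$, $d=\lceil(TK)^{C_1}\rceil$ with $C_1$ large, and $\Lambda\ge400N^2d^2$. Let $Q(W)$ be a measurable function with $\|Q(W)\|\le2$. Draw $W$, $Z$ and a uniform index $s$ independently, and put $G=\cD Z+Q(W)^{(s)}$. Condition on the event
\begin{equation}\label{eq:good}
\|W\|\le3,\qquad\|Z\|_F\le10Nd .
\end{equation}
Then $\|G\|\le10Nd\Lambda+2$ and $\|G_{ss}-Q(W)\|\le10Nd/\Lambda$. Moreover, any randomized procedure that makes $2T$ products with $W$, $T$ with $G$ and $T$ with $G^T$ misses the core with probability at least $2/3$.
\end{lemma}
\begin{proof}
The norm bounds are immediate. For the last claim, first omit the conditioning. If $G$ is replaced by $\cD Z$, it is independent of $W$ and can be treated as part of the seed. By Lemma~\ref{lem:core}, the output then misses the core with probability at least $0.99$.

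For fixed $W$ and a fixed seed, missing the core is an event determined by the products with $G$ and $G^T$. Apply Lemma~\ref{lem:hide}, and average over $W$ and the seed. For the true $G$, the probability of a miss is at least $0.99-0.25-0.01=0.73$.

Each condition in (\ref{eq:good}) fails with probability at most $0.01$, by the standard bound on the GOE norm and by Markov's inequality. So a miss and (\ref{eq:good}) occur together with probability at least $0.71$. The conditional probability of a miss is at least as large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rand}]
Let $h=\lfloor(k-3)/2\rfloor$, so that $N=2^h\ge16T$, and let $\ell=2h+1$. We use (\ref{eq:shortcut}) with the entry tree, followed by the exit tree
\[
V_{h+1+j}=\R^{\{0,1\}^{h-j}}\otimes\R^d,\qquad 0\le j\le h .
\]
The last of these layers is the space of $\xc$. In the others, coordinates are again assigned to players by the last bit of their word. Let $U_{h+1}=G$, with blocks of size $d\times1$. Each later map deletes the last bit: $e_{\omega b}\otimes v\mapsto e_\omega\otimes v$.

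Draw $(W,G,s)$ as in Lemma~\ref{lem:plant}, with $Q(W)=x^\circ$. For the bits $s_1,\dots,s_h,s_h,\dots,s_1$, the vector in Lemma~\ref{lem:shortcut} is $o=G_{ss}$. The schedule has $2h+3\le k$ steps, and we repeat its last iterate if necessary. Choose $\Lambda$ large and then $\delta$ small. Both choices can be made uniformly over the event (\ref{eq:good}), so that Fact~\ref{fact:pert} applies and the schedule ends within $\frac\epsilon2\|z^\circ\|$ of $z^\circ$. Then $f\in\cQ$, and the schedule solves $f$ to accuracy $\epsilon$.

A gradient of $f$ can be computed from two products with $W$, one with $G$ and one with $G^T$. Lemma~\ref{lem:plant} and Fact~\ref{fact:pert}(i) give the lower bound.
\end{proof}

\section{Proof of Theorem 4}\label{app:gda}

In this section, $\poly$ denotes a quantity bounded by an absolute power of $T\bar\kappa/\epsilon$.

\paragraph{The instance.} Let $h=\lceil\log_2(16T)\rceil$ and $N=2^h\le32T$. Let $\ell$ be the least multiple of $3$ with $\ell\ge2h+1$. Now all layers $w_t\in V_t$ belong to $x$. They form a cycle, in which $V_0=V_\ell$ is the space of $\xc$. Take
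\[
V_t=\R^{\{0,1\}^t}\otimes\R^d\quad(0\le t\le h),\qquad
V_t=\R^{\{0,1\}^{2h+1-t}}\otimes\R^d\quad(h<t\le2h+1),
\]
and let any further layers be copies of $\R^d$. For $b\in\{0,1\}$, define $U_{t,b}:V_{t-1}\to V_t$ as follows.
\begin{itemize}
\item For $t\le h$, it appends the bit $b$ to the word.
\item For $t=h+1$, we set $U_{t,0}=G$, with blocks of size $d\times d$, and $U_{t,1}=0$.
\item For $h+1<t\le2h+1$, it deletes the last bit if that bit is $b$, and gives zero otherwise.
\item For $t>2h+1$, we set $U_{t,0}=I$ and $U_{t,1}=0$.
\end{itemize}
For $s\in\{0,1\}^h$, let $b_1,\dots,b_\ell$ be the sequence $s_1,\dots,s_h,0,s_h,\dots,s_1$, padded with zeros. Then
\begin{equation}\label{eq:product}
U_{\ell,b_\ell}\cdots U_{1,b_1}=G_{ss}.
\end{equation}

Give the pair $(t,b)$ the \emph{color} $j(t,b)=1+b+2(t\bmod3)\in\{1,\dots,6\}$. Let $c_j=1+j/24$ for $0\le j\le6$. For each pair $(t,b)$, player $y$ has a variable $y_{t,b}$ in a copy of $V_{t-1}$. Define
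\[
f=f_W+\frac12\sum_{t=1}^{\ell-1}\|w_t\|^2
+\sum_{t,b}\Bigl[\delta\sqrt{c_{j(t,b)}}\;y_{t,b}^T\bigl(w_{t-1}+U_{t,b}^Tw_t\bigr)-\frac{c_{j(t,b)}}2\|y_{t,b}\|^2\Bigr].
\]
Put $\Phi_W=I+\tau^2W^2$. Draw $(W,G,s)$ as in Lemma~\ref{lem:plant}, with $Q(W)=\Phi_W^{-1}-2I$. We choose $\Lambda=\poly$ and $\delta$ below. The dimension is $O(Nd)$.

A gradient of $f$ needs two products with $W$ and one each with $G$ and $G^T$. For $\delta\le1/\poly$, Fact~\ref{fact:pert} and Lemma~\ref{lem:plant} show that $f\in\cQ$ and prove part (b).

\paragraph{The effect of a step.} Let $\Pi_j$ project onto the eigenspace of $C$ with eigenvalue $c_j$; the eigenvalue $c_0$ belongs to $\yc$. Let $F_{t,b}$ send $v$ to the vector with component $v$ in $V_{t-1}$ and component $U_{t,b}v$ in $V_t$. For $1\le j\le6$, put $E_j=\sum_{j(t,b)=j}F_{t,b}F_{t,b}^T$. Then
\[
B\Pi_jC^{-1}B^T=\delta^2E_j,\qquad
\Phi:=A+BC^{-1}B^T=(\Phi_W\oplus I)+\delta^2\sum_{j=1}^6E_j .
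\]
We track the error $e=x-x^*$ and the deviation from the best response, $r=y-\arg\max_{y'}f(x,y')$. In these variables, $\nabla_xf=\Phi e+Br$ and $\nabla_yf=-Cr$. A step of size $\beta$ by $y$ alone maps $r$ to $(I-\beta C)r$. A step of size $\alpha$ by $x$ alone acts as
\[
\Delta=-\alpha(\Phi e+Br),\qquad e\gets e+\Delta,\qquad r\gets r-C^{-1}B^T\Delta .
\]
We use three operations.
\begin{itemize}
\item \emph{Reset.} Seven $y$-steps of sizes $1/c_0,\dots,1/c_6$ give $r=0$.
\item \emph{Clean.} A reset, an $x$-step of size $1$ and another reset give $e\gets(I-\Phi)e$ and $r=0$.
\item \emph{Select $j$.} Six $y$-steps of sizes $1/c_{j'}$, $j'\neq j$, map $r$ to $\Pi_jr$ times a nonzero absolute constant. The product $(1-\beta c_j)(1-\beta'c_j)$ takes every real value for $\beta,\beta'\ge0$. So two more steps give $r\gets\delta^{-3}\Pi_jr$ overall.
\end{itemize}

\paragraph{The sequence for $s$.} Clean, and take an $x$-step of size $1$, with increment $\Delta_0$. For $t=1,\dots,\ell$, select $j_t=j(t,b_t)$ and take an $x$-step of size $\delta$, with increment $\Delta_t$. Finally, clean again. The length is
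\[
9\ell+31\le18h+58\le18\log_2T+148.
\]
The sequence does not depend on $W$ or $G$, so the list has $N$ members.

Let $\bar e=(I-\Phi)(x_0-x^*)$ be the error after the first cleaning. Then $\Delta_0=-\Phi\bar e$. Just before selection $t$, we have $r=r'-C^{-1}B^T\Delta_{t-1}$. Here $r'=0$ if $t=1$, and otherwise $r'$ lies in the range of $\Pi_{j_{t-1}}$. Consecutive colors differ, so the selection removes $r'$ and leaves $Br=-\delta^{-1}E_{j_t}\Delta_{t-1}$. Therefore
\[
\Delta_t=E_{j_t}\Delta_{t-1}-\delta\Phi e,\qquad e\gets e+\Delta_t .
\]
The final error is thus obtained from $x_0-x^*$ by $\ell+3$ linear maps on the pair $(e,\Delta)$. Each is a polynomial in $\delta$ of degree at most $3$, with coefficients of norm $\poly$. Their composition differs from its value at $\delta=0$ by at most $\delta\cdot\poly^{\ell}$.

\paragraph{The value at $\delta=0$.} In this case $I-\Phi$ vanishes outside $V_0$, so $\bar e\in V_0$. Put $p_{-1}=0$, $p_0=-\Phi_W\bar e$ and $p_t=U_{t,b_t}p_{t-1}\in V_t$. We claim that $\Delta_t=p_{t-1}+p_t$.

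This holds for $t=0$. Suppose $\Delta_{t-1}=p_{t-2}+p_{t-1}$. Since $3$ divides $\ell$, the terms of $E_{j_t}$ act on disjoint pairs of layers, with indices congruent to $t-1$ and $t$ modulo $3$. Hence $E_{j_t}p_{t-2}=0$ and $E_{j_t}p_{t-1}=F_{t,b_t}p_{t-1}=p_{t-1}+p_t$. This proves the claim.

By (\ref{eq:product}), $p_\ell=G_{ss}p_0$. Before the last cleaning, the $V_0$-component of the error is therefore
\[
\bar e+2p_0+p_\ell=\bar e-(2I+G_{ss})\Phi_W\bar e=\bigl(Q(W)-G_{ss}\bigr)\Phi_W\bar e .
\]
The last cleaning multiplies this component by $I-\Phi_W$ and removes all others.

\paragraph{Choice of parameters.} For $\delta>0$, the last two paragraphs and Lemma~\ref{lem:plant} bound the final error by
\[
\|x_k-x^*\|\le\Bigl((1+9\tau^2)^3\,\frac{10Nd}{\Lambda}+\delta\cdot\poly^{\ell}\Bigr)\|x_0-x^*\| .
\]
Since $r=0$ at the end, $y_k-y^*=C^{-1}B^T(x_k-x^*)$. Including $y$ and returning to the original norm costs a factor polynomial in $\bar\kappa$. Part (a) follows by choosing $\Lambda=\poly$ large enough, and then $\delta$ with $\ln(1/\delta)=O(\ell\ln(T\bar\kappa/\epsilon))$.

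\paragraph{Bounded step sizes.} All steps have size at most $1$, except for the last two of each selection. A $y$-step of size $\beta\in[0,3/c_j]$ multiplies $\Pi_jr$ by any desired factor in $[-2,1]$. Those two steps can therefore be replaced by $O(\ln(1/\delta))$ steps of size at most $3$. The total length becomes
\[
O(\ell\ln(1/\delta))=O(\ln^2T\cdot\ln(T\bar\kappa/\epsilon)).
\]
A step of size $3$ in the rescaled variables has size $2/m_x$ or $2/m_y$ in the original ones. This completes the proof. \qed

\end{document}
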